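# Learning from Practice

Claude

*Autonomous unpublished manuscript*

## I. Introduction

People who have solved a few problems usually do better on the next one. Angluin, Gasarch and Smith [1] brought this observation into the theory of inductive inference. They gave a learning machine a *preamble* of programs for earlier functions, and they constructed sequences in which no function can be learned without its predecessors. Their examples work because a program for each function is coded into the earlier ones. They asked for other models of learning how to learn. They also asked for a theorem supporting the experimental finding [13] that earlier learning makes later learning cheaper.

Subsequent work studied parallel learning [12] and the extent to which the benefit of a context survives when coding is obstructed [6,15]. In the positive results, either the class of functions is specially constructed or the context is selected to suit the target. This leaves open whether practice helps when nobody has arranged for it to help.

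We show that it helps exponentially, for the class of all recursive functions, and we determine how much practice is needed. As in Baxter's statistical model [3], problems are drawn independently from an unknown distribution. Here that distribution is an arbitrary one on total programs of at most $\ell$ bits. The machine receives $m$ sample programs as its preamble. It must then identify the function computed by one more sample, of which it sees only the graph. The distribution may be spread over exponentially many programs, and nothing is assumed about their values or running times. Cost is measured in mind changes or prediction errors.

Two classical results set the scale. No machine identifies all the recursive functions [8], but Freivalds and Wiehagen [7] showed that a bound on program size makes this possible (see also [11]). Their method may change its mind about $2^\ell$ times. If one could tell which programs are total, the halving method of Bārzdiņš and Freivalds [2] would need only $\ell$ mind changes. The obstacle to halving is that a machine cannot tell whether the votes it is waiting for will ever be cast. We prove that practice removes this obstacle.

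1. A single machine, after $O(\varepsilon^{-1}\log\ell)$ practice problems, identifies the new function with probability $1-\varepsilon$ and with a number of mind changes polynomial in $\ell$ and $1/\varepsilon$. This amount of practice is also necessary (Theorem 5 and Corollary 8).
2. Behind this is a sharp trade-off that involves no probability. Take any $n$ total programs of size at most $\ell$, and try to learn each function given the other $n-1$ programs. If $d<n$ failures are allowed, the optimal bound on mind changes is
$$2^{\ell/2^d},$$
up to a factor polynomial in $\ell$ and $n$ (Theorems 4 and 7).
3. After $O(\ell^3/\varepsilon^2)$ practice problems, a machine attains the halving bound $\ell$ itself with probability $1-\varepsilon$ (Theorem 10).

The closest earlier idea that we know appears in Section V of [1]: the largest of several programs bounds the others, so the method of [7] applies. In our model this gives identification with probability $m/(m+1)$, but at exponential cost. Hoyrup and Rojas [10] showed that, for semidecidable properties of a function, a program adds nothing to the graph except a size bound (see also [5]). Papazov and Flammarion [16] identify every recursive function from observations of the target's running time. Our machines are told nothing about the target's running time. They run the practice programs in order to learn how long to wait.

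The proofs use multiplicative weights [14], the leave-one-out argument [9] and Occam's razor [4]. The main new ingredient is Lemma 2, which lets two learners arrange, without communicating, that at most one of them waits forever.

## II. Definitions, Conventions and an Example

Fix an acceptable programming system $\varphi_0,\varphi_1,\ldots$ [17]. Program $e$ is *total* if $\varphi_e$ is. Its *size* is the least $\ell\ge1$ with $e<2^\ell$, and $P_\ell=\{0,\ldots,2^\ell-1\}$. Strings are finite sequences of natural numbers, and $f|x$ is the string $f(0),\ldots,f(x-1)$. We write $\log$ for the logarithm to base 2.

**Definition:** An *inductive inference machine* (IIM) is a recursive map $M$ from strings to programs. It *$B$-learns* $f$ if $M(f|0),M(f|1),\ldots$ converges to a program for $f$ and changes value at most $B$ times. A *sequence IIM* (SIIM) takes a finite list of programs, the preamble, as a further input.

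Requiring machines to be total, and to make a conjecture on the empty string, affects the number of mind changes by at most one.

**Definition:** A *predictor* is a program $G$ for a partial map from strings to numbers. It *errs at $x$ on $f$* if $G(f|x)$ is defined and differs from $f(x)$. It *covers* $f$ if $G(f|x)$ is defined for all $x$. It *$B$-predicts* $f$ if it covers $f$ and errs at most $B$ times on $f$. The *race* of finitely many predictors runs them in parallel and returns the first answer.

A race is defined wherever one of its components is. Its number of errors is at most the sum of theirs.

We prove upper bounds for predictors and lower bounds for inference machines. By the following standard fact, both kinds of bound apply to both kinds of learner.

**LEMMA 1.** From a predictor $G$ one can compute an IIM that $B$-learns every function that $G$ $B$-predicts.

*Proof:* On input $f|s$, run $G$ for $s$ steps on each $f|x$ with $x<s$. Let $\sigma=f|(x+1)$ for the largest $x$ at which an error is found, and let $\sigma$ be empty if none is found. Output a program, depending only on $G$ and $\sigma$, that prints $\sigma$ and then repeatedly extends its output by applying $G$. The string $\sigma$ changes at most $B$ times. Once it includes the last error, the program computes $f$. ⊠

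**Convention:** For each $\ell$, the *standard run* dovetails the programs of $P_\ell$ in steps $1,2,\ldots$. Program $u$ prints $\varphi_u(0),\varphi_u(1),\ldots$ in order, for as long as these are defined. At most one value is printed in each step. Let $T(u,x)$ be the step at which $u$ prints position $x$. Let $b(\sigma)$ be the first step at which some output has $\sigma$ as a prefix, with value 0 for the empty string. Either quantity may be infinite.

At a given moment, a program is *past* $\sigma$ if $\sigma$ is a proper prefix of its output. It is *behind* $\sigma$ if its output is a prefix of $\sigma$, possibly all of $\sigma$.

**Example:** The *greedy predictor* $G_0$, on input $\sigma$, waits for the first program to get past $\sigma$ and copies that program's next value. It covers $\varphi_p$ for every total $p\in P_\ell$. Each error refutes a different program, so it errs fewer than $2^\ell$ times.

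## III. Practice with Pairs of Functions

In this section we show that one practice program takes a square root of the number of errors. Consider two learners, each holding a program for the other's function. Each learner normally waits for a small quorum of programs and then takes a vote. The quorum may never arrive. So each learner also watches the program it holds. When that program runs ahead of its quorum, the other learner may be stuck, and the watcher falls back on a less accurate predictor $G$. Errors caused by this fallback increase the weight of the watched program, which limits how often they can recur.

**LEMMA 2.** From $\ell$, an integer $N\ge1$, a predictor $G$ and a program $u\in P_\ell$, one can compute a predictor $G*u$ with the following properties. Suppose that $G$ errs at most $N$ times on each total function having a program in $P_\ell$. Let $p,q\in P_\ell$ be total. Then:

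(a) $G*q$ errs at most $504\,\ell^2\sqrt N$ times on $\varphi_p$.

(b) If $G$ covers $\varphi_q$ and $G*q$ is undefined on $\varphi_p|y$, then $G*p$ is defined on $\varphi_q|x$ for every $x\ge y$.

*Proof:* Put $f=\varphi_q$, $g=\varphi_p$ and $\eta=1/(6\lceil\sqrt N\rceil)$. Let $E$ be the set of positions at which $G$ errs on $f$, so that $|E|\le N$.

*The $f$-run.* Let $R(x)$ be the least $t\ge b(f|x)$ such that $G$ halts within $t$ steps on each of $f|0,\ldots,f|x$. Put $R(x)=\infty$ if there is no such $t$. The function $R$ is nondecreasing.

The $f$-run is a delayed copy of the standard run, in which $u$ prints position $x$ at time $\max(T(u,x),R(x))$. Call this event the *move* $(u,x)$. It is made *from* the string of length $x$ that $u$ has already printed. Moves are ordered by time, then by position, then by program. Only finitely many moves occur by any given time.

Every program has a weight, initially 1. Let $w_x(u)$ be the weight of $u$ just before the move $(u,x)$. A move $(u,x)$ from $\sigma$ is *early* if
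$$\sum_v w_x(v)\;<\;\eta\cdot(\text{the current weight of the programs still behind }\sigma),$$
where $v$ ranges over the programs that have so far moved from $\sigma$, including $u$. The move is *charged* if all of the following hold:

- it is early;
- $x\in E$;
- $b(f|(x+1))$ exceeds the time of the previous charged move of $u$, taken to be 0 if there is none.

A charged move multiplies the weight of $u$ by $1+\eta$. Weights change in no other way.

The whole $f$-run can be simulated from $q$. Part of it can be simulated from $f|x$ alone. Indeed, the times of moves at positions at most $x$ depend only on $R(0),\ldots,R(x)$, and hence only on $f|x$. The earliness of a move depends only on the moves at positions up to its own and on the charges at smaller positions. By induction on position, $f|x$ therefore determines earliness at positions at most $x$ and charges at positions less than $x$, and these can be computed as the moves occur.

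*The predictor $\mathrm{Vote}_q$.* This predictor simulates the $f$-run while keeping a pointer $\sigma$, an initially empty prefix of its own input function. Let $A$ be the weight past $\sigma$ and $L$ the weight behind $\sigma$. Call $\sigma$ *ripe* if $A>0$ and $A\ge\eta L$. After each move and its weight update, the predictor repeats the following for as long as the pointer is ripe. It predicts the next value that has the greatest weight among the programs past $\sigma$, and it then advances the pointer by one true value. If the pointer never leaves a string, the prediction there is undefined.

*The predictor $\mathrm{Follow}_p$.* On input $f|x$, this predictor simulates the $f$-run at positions at most $x$ until the move $(p,x)$ is made. If that move is not early, it diverges. Otherwise let $t$ be the time of the last charged move of $p$ at a position less than $x$, or 0 if there is none. Let $Q$ be the set of programs past $f|x$ at step $t$ of the *standard* run. If $Q\neq\emptyset$, it predicts the most common next value in $Q$. If $Q=\emptyset$, it predicts $G(f|x)$.

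These two algorithms make sense with any program as subscript. Let $G*u$ be the race of $\mathrm{Vote}_u$ and $\mathrm{Follow}_u$.

We first prove (b). Since $G$ covers $f$ and $p$ is total, the move $(p,x)$ is made. Suppose that it is not early, and let $y'\le x$. Every program that has moved from $g|x$ is past $g|y'$. Every program behind $g|y'$ is behind $g|x$. Weights never decrease, so $g|y'$ is ripe just after this move. The pointer of $\mathrm{Vote}_q$ on $g$ therefore gets beyond $g|x$, and $G*q$ is defined on $g|y$, a contradiction. Hence the move is early, and $\mathrm{Follow}_p(f|x)$ is defined.

For (a), consider $\mathrm{Vote}_q$ on input $g$. Call a program *active* if it is past or behind the pointer. An inactive program stays inactive, and $p$ is always active. After each move the pointer comes to rest, because all outputs are finite, and then $A<\eta L$.

Divide time into at most $N+1$ *periods* by starting a new period at each time $b(f|(x+1))$ with $x\in E$.

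*Claim 1. No program is charged more than twice in one period.*

Suppose that a program is charged at positions $x<x'<x''$, at times $t\le t'\le t''$. Then
$$t<b(f|(x'+1))\le R(x'')\le t''.$$
Since $x'\in E$, the times $t$ and $t''$ lie in different periods.

*Claim 2. If the total active weight at some moment is $\Lambda$, then the weight subsequently added to active programs is at most $\Lambda$.*

An increment counts here if the program is active immediately after its move. Consider the span from the given moment to any later moment at which the pointer is at rest. Let $S$ be $\Lambda$ plus the increments counted in this span. The active weight is at most $S$ throughout. The total weight that becomes inactive during the span is also at most $S$.

First consider charged moves from prefixes of $g$. Fix $x\in E$ and take the last charged move from $g|x$ in the span. This move is early, and all programs behind $g|x$ are active. So the programs that have moved from $g|x$ by then have total $w_x$-weight less than $\eta S$. Their increments at $x$ total less than $\eta^2S$. Moves of this kind thus contribute at most $N\eta^2S$.

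Now consider charged moves from strings that are not prefixes of $g$. After such a move, a program is past the pointer for as long as it remains active. Consider the part of the span lying in one period. By Claim 1, the counted increments of the program in this part total at most $2\eta$ times its last weight as an active program in this part. Programs that become inactive within the same part contribute at most $2\eta S$ over all periods together. The others are past the pointer when it comes to rest at the end of the part, so their total weight is less than $\eta S$. They contribute at most $2\eta^2S$ per period. Altogether,
$$S-\Lambda\le\big((3N+2)\eta^2+2\eta\big)S\le\left(\tfrac5{36}+\tfrac13\right)S<\tfrac12S.$$
This proves Claim 2. In particular, the active weight never exceeds $2^{\ell+1}$.

*Claim 3. $\mathrm{Vote}_q$ errs at most $12(\ell+2)/\eta$ times on $g$.*

At an error, at most half of the weight past the pointer supports the true value. The error therefore deactivates weight at least
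$$\frac A2\ge\frac{\eta(A+L)}{2(1+\eta)}\ge\frac{\eta(A+L)}3.$$
Group the errors into consecutive blocks. If the active weight just before the first error of a block is $\Lambda$, the next block starts at the first later error made with active weight at most $\Lambda/2$. Every error in the block deactivates more than $\eta\Lambda/6$. By Claim 2, at most $2\Lambda$ is available, so the block has at most $12/\eta$ errors. The active weight lies between 1 and $2^{\ell+1}$, so there are at most $\ell+2$ blocks.

*Claim 4. $\mathrm{Follow}_p$ errs at most $(\ell+1)(\ell+2)/\eta$ times on $f$.*

Since $p$ is always active, its weight never exceeds $2^{\ell+1}$. As $\log(1+\eta)\ge\eta$, the number $c$ of its charged moves is at most $(\ell+1)/\eta$.

Suppose that $\mathrm{Follow}_p$ errs at $x$ with $Q=\emptyset$. Then $(p,x)$ is early, $x\in E$, and $b(f|(x+1))>t$. So the move is charged, and there are at most $c$ such errors.

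Errors with $Q\ne\emptyset$ have $t>0$, and $t$ takes at most $c$ positive values. For fixed $t$, the set $Q$ shrinks as $x$ grows, and each error at least halves it. Hence there are at most $\ell+1$ such errors for each $t$. The total is at most $(\ell+2)c$, which proves Claim 4.

Finally, apply Claim 3, and apply Claim 4 with $p$ and $q$ interchanged. The number of errors of $G*q$ on $g$ is at most
$$6\lceil\sqrt N\rceil(\ell+2)(\ell+13)\le504\,\ell^2\sqrt N.$$
This is (a). ⊠

**THEOREM 3.** Let $p,q\in P_\ell$ be total, and let $B=504\,\ell^2\,2^{\ell/2}$. Form $G_0*p$ and $G_0*q$ with $N=2^\ell$. Then $G_0*q$ $B$-predicts $\varphi_p$, or $G_0*p$ $B$-predicts $\varphi_q$.

*Proof:* Both error bounds hold by Lemma 2(a). Suppose that neither predictor covers its function. Let $y$ and $x$ be the respective first undefined positions. By symmetry we may assume $y\le x$, which contradicts Lemma 2(b). ⊠

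## IV. Practice with Sequences of Functions

The square root can be taken repeatedly. The point of the next proof is that each repetition loses only one more learner, namely the one that gets stuck first.

**THEOREM 4.** From $\ell,n,d$ and a multiset $X$ of fewer than $n$ programs in $P_\ell$, one can compute a predictor $G_d[X]$ with the following property. Let $Y$ be any multiset of at most $n$ total programs in $P_\ell$, and put
$$B=(504\,n\ell^2)^2\;2^{\ell/2^d}.$$
Then $G_d[Y-u]$ $B$-predicts $\varphi_u$ for all but at most $d$ members $u$ of $Y$.

Here members are counted with multiplicity, and $Y-u$ is $Y$ with one copy of $u$ removed.

*Proof:* Put $D=504\,n\ell^2$, $N_0=2^\ell$ and $N_{k+1}=\lfloor D\sqrt{N_k}\rfloor$. By induction, $N_k\le D^2\,2^{\ell/2^k}$.

Represent multisets by sorted lists. Let $G_0[X]$ be the greedy predictor. Let $G_{k+1}[X]$ be the race of the predictors
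$$G_k[X-u]*u\qquad(u\in X),$$
formed with $N=N_k$. An empty race is nowhere defined. Suppose that all members of $X$ are total. By Lemma 2(a) and induction, $G_k[X]$ errs at most $N_k$ times on every total function with a program in $P_\ell$.

Call $u\in Y$ *stuck at level $k$* if $G_k[Y-u]$ does not cover $\varphi_u$. We show by induction on $k$, for all $Y$ at once, that at most $k$ members are stuck. For $k=0$ this is the Example.

Suppose that some member is stuck at level $k+1$. Choose such a member $p$ whose first undefined position $y$ is least. Apply the induction hypothesis to $Y-p$. For all but at most $k$ members $q$ of $Y-p$, the predictor $G=G_k[Y-p-q]$ covers $\varphi_q$. Take any such $q$.

The predictor $G*q$ is a component of $G_{k+1}[Y-p]$, so it is undefined on $\varphi_p|y$. By Lemma 2(b), $G*p$ is defined on $\varphi_q|x$ for all $x\ge y$. The same is then true of $G_{k+1}[Y-q]$, which has $G*p$ as a component. For $x<y$, the predictor $G_{k+1}[Y-q]$ is defined on $\varphi_q|x$ by the choice of $y$. Hence $q$ is not stuck at level $k+1$. Counting $p$, at most $k+1$ members are stuck. ⊠

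**Definition:** Let $\mu$ be a probability distribution on total programs. A *trial with $m$ practice problems* draws $e_1,\ldots,e_m,e$ independently from $\mu$. The learner receives the preamble $e_1,\ldots,e_m$ and the graph of the *target* $\varphi_e$.

**THEOREM 5.** There is a single SIIM with the following property. Let $\ell,m\ge1$, and let $\mu$ be any distribution on total programs of size at most $\ell$. In a trial with $m$ practice problems, the machine $O(m^2\ell^4)$-learns the target with probability at least
$$1-\frac{\log\ell+2}{m+1}.$$
The machine is not told $\ell$, and the implied constant is absolute.

*Proof:* Given a nonempty preamble $X$, let $\ell'$ be the largest size of a program in $X$. Apply Lemma 1 to the predictor of Theorem 4 with parameters $\ell'$, $n=m+1$ and $d=\lceil\log\ell'\rceil$.

Condition on the multiset $Y$ of all $m+1$ draws, and let $\ell^*\le\ell$ be the largest size in $Y$. The target program is a uniformly random member of $Y$. For all but at most one choice of this member, $\ell'=\ell^*$. By Theorem 4, at most $\lceil\log\ell^*\rceil$ of the remaining choices lead to failure. The others need at most $2(504(m+1)\ell^2)^2$ mind changes. ⊠

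## V. Lower Bounds

We now show that the exponent in Theorem 4 is exact. Several learners must be defeated at once, although changing the program for one function changes the preambles of all the other learners. We deal with this by preparing many candidates for each function and testing their combinations in nested loops.

**Definition:** A *mixture* is a finite list of IIMs with rational probabilities summing to 1.

**LEMMA 6.** Let $k\ge1$ and $B\ge0$ be integers. Put $r=64k^2(B+1)$, $K_j=r^{2^{j-1}}$ and $\Omega=\prod_{j=1}^k\{1,\ldots,K_j\}$. Write $a_{-j}$ for a tuple $a\in\Omega$ with coordinate $j$ omitted. Suppose that a mixture $\mathcal M(j,a_{-j})$ is given for every $j$ and $a_{-j}$.

Then one can effectively construct partial recursive functions $\psi_{j,i}$, for $1\le j\le k$ and $1\le i\le K_j$, such that some $a\in\Omega$ has the following property. For every $j$, the function $\psi_{j,a_j}$ is total, and $\mathcal M(j,a_{-j})$ $B$-learns it with probability less than $1/2$.

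*Proof:* The functions $\psi_{j,i}$ with a fixed $j$ form *family $j$*. This family has a *stem* $\sigma_j$, initially empty. Some of its functions will be *retired* and never extended again. Between turns at level $j$, every unretired function in family $j$ has been defined to be exactly $\sigma_j$. Put $I_j=\prod_{i>j}K_i$, and note that $\prod_{i<j}K_i=K_j/r$.

The construction is a call to level 1. For $j\le k$, level $j$ is called with $a_1,\ldots,a_{j-1}$ fixed. It gives one *turn* to each unretired $a_j$, in order. A turn consists of a call to level $j+1$, followed by the closing step described below.

Level $k+1$ *tests* the tuple $a$. During the test, zeros are continually appended to all $k$ functions $\psi_{j,a_j}$. A member $M$ of $\mathcal M(j,a_{-j})$ *responds* if it makes at most $B$ mind changes on $\sigma_j$ and one of the following holds:

(i) $M(\sigma_j0^s)\ne M(\sigma_j)$ for some $s$;

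(ii) $\varphi_{M(\sigma_j)}$ extends $\sigma_j0$.

Responses can be enumerated. The test stops when, for some $j$, responding members of total probability at least $1/2$ have been found. We then *assign* $a$ to this $j$ and record those members, each with one kind of response.

A turn of $a_j$ is closed as follows.

- If at most $I_j/(2k)$ tuples were assigned to $j$ during the turn, the new stem is the segment of $\psi_{j,a_j}$ defined so far.
- Otherwise, retire $\psi_{j,a_j}$. Among the responses recorded for $j$ during this turn, choose a kind that carries at least half of the total probability. For kind (i), append enough zeros to the stem to exhibit all the recorded mind changes. For kind (ii), append a 1. Each recorded member of the chosen kind *scores*.

In both cases, extend all unretired functions of the family to the new stem.

A member $M$ of a fixed mixture scores at most $2B+2$ times. To see this, consider the stem just before any one of its scores. On that stem, $M$ makes at most $B$ mind changes. Each earlier score of kind (i) added a mind change, so there were at most $B$ of them. An earlier score of kind (ii), at a stem $\sigma$, involved a conjecture extending $\sigma0$, while all later stems extend $\sigma1$. The conjectures at these scores are therefore pairwise distinct, so there were at most $B+1$ of them.

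One call to level $j$ involves at most $I_j$ of the mixtures $\mathcal M(j,\cdot)$. Their scores, weighted by probability, total at most $(2B+2)I_j$. Each retirement in family $j$ contributes more than $I_j/(8k)$. So the call retires at most $16k(B+1)$ functions of family $j$. Level $j$ is called at most $K_j/r$ times. Hence at most a fraction $16k(B+1)/r=1/(4k)$ of family $j$ is ever retired.

Suppose that every test stops, so that the construction ends. At least $3/4$ of the tuples in $\Omega$ have no retired coordinate. Each of these was tested, and was assigned to some $j$ during a level $j$ turn that closed without a retirement. But the number of tuples assigned in this way is at most
$$\sum_{j=1}^k\Big(\prod_{i\le j}K_i\Big)\frac{I_j}{2k}=\frac{|\Omega|}2,$$
a contradiction.

So the test of some tuple $a$ runs forever, and $\psi_{j,a_j}=\sigma_j0^\infty$ for every $j$. Every member of $\mathcal M(j,a_{-j})$ that $B$-learns this function responds. Since the test never stops, these members have total probability less than $1/2$. ⊠

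Lower bounds in terms of size require a programming system that does not inflate its programs.

**Convention:** In the rest of this section and in Section VI, $\varphi$ is *optimal* [18]. This means that every effective numbering of partial recursive functions translates into $\varphi$ by a recursive function with a linear bound.

**THEOREM 7.** Let $M$ be an SIIM, which may also be told $\ell$, $n$ and $d$. There is a constant $c$ such that the following statements hold whenever $0\le d<n$ and
$$\beta=\frac{2^{\ell/2^d}}{(2\ell n)^c}\ge1.$$

(a) There is a list of $n$ total programs of size at most $\ell$ such that, for at least $d+1$ entries, $M$ fails to $\beta$-learn the function of that entry when given the other entries as its preamble.

(b) There is a distribution on total programs of size at most $\ell$ such that, in a trial with $n-1$ practice problems, $M$ fails to $\beta$-learn the target with probability greater than $(d+1)/(6n)$.

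*Proof:* Apply Lemma 6 with $k=d+1$ and $B+1=2^s$, where $2^s$ is the least power of two exceeding $\beta$. Then $s\le\ell+1$, and $\beta$-learning implies $B$-learning. Let $e_0$ be a fixed program for the zero function. We describe the mixtures in terms of programs $e_{j,i}$ for the functions $\psi_{j,i}$, and justify this self-reference afterwards.

For (a), associate with $a\in\Omega$ the list $e_{1,a_1},\ldots,e_{k,a_k}$ followed by $n-k$ copies of $e_0$. Let $\mathcal M(j,a_{-j})$ consist of one machine, namely $M$ with this list, less its $j$th entry, as preamble. The tuple supplied by Lemma 6 gives (a).

For (b), draw each of the labels $1,\ldots,k$ with probability $1/n$, and the label 0 with the remaining probability. A label $j\ge1$ yields the program $e_{j,a_j}$, and the label 0 yields $e_0$. Let $\mathcal M(j,a_{-j})$ be $M$ with a preamble of $n-1$ independent draws, conditioned on avoiding the label $j$. This mixture does not depend on $a_j$. For the tuple supplied by Lemma 6, the probability of failure is at least
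$$k\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}\cdot\frac12>\frac k{6n},$$
where the power is read as 1 if $n=1$.

It remains to supply small programs $e_{j,i}$. By optimality, there is a recursive $h$ such that $\varphi_{h(v,z)}(x)=\varphi_v(\langle z,x\rangle)$ and, for each fixed $v$, $h(v,z)=O(z+1)$. Let $z$ consist of self-delimiting codes for the choice of (a) or (b) and for $\ell,n,d,s,j$, followed by $i$ in binary. Put $e_{j,i}=h(v,z)$. The construction is effective in $v$ and these parameters. So the recursion theorem gives a single $v$ for which $e_{j,i}$ always computes $\psi_{j,i}$.

For some $c_0$ depending only on $M$ and $\varphi$, the size of $e_{j,i}$ is at most
$$\log K_k+c_0\log(2\ell n)=2^d\log r+c_0\log(2\ell n).$$
Since $r\le128n^2\beta\le(2\ell n)^7\beta$, this is at most $\ell$ when $c\ge c_0+7$. Finally, $\beta\ge1$ implies $\ell\ge c$, so $e_0$ also has size at most $\ell$ when $c$ is large enough. ⊠

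**COROLLARY 8.** Fix $0<\varepsilon\le1/6$. Suppose that an SIIM must learn the target with probability at least $1-\varepsilon$ and with a number of mind changes polynomial in $\ell$, for every distribution on total programs of size at most $\ell$. As $\ell\to\infty$, the number of practice problems that is necessary and sufficient is $\Theta(\varepsilon^{-1}\log\ell)$, with absolute implied constants.

*Proof:* Sufficiency is Theorem 5. For necessity, suppose that $n-1$ practice problems suffice. We may assume $n\le\varepsilon^{-1}\log\ell$. Apply Theorem 7(b) with $d+1=\lceil6\varepsilon n\rceil\le n$. The quantity $\beta$ must be bounded by a polynomial in $\ell$, so $\ell/2^d=O(\log\ell)$. Hence
$$6\varepsilon n>d\ge\log\ell-\log\log\ell-O(1).$$
This gives the lower bound. ⊠

## VI. A Comparison of Programs and Graphs

In [1], learning several functions in parallel from their graphs is shown to be more powerful than learning them in sequence. That comparison requires the sequence learner to identify the first function unaided. Our practice problems come with their solutions, and those solutions cannot be replaced by graphs, even together with a size bound.

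**THEOREM 9.** Suppose that a machine is told $\ell$ and $m$ and receives the graphs of the $m$ practice functions in place of their programs. There is a constant $c$ such that, whenever $\beta=2^\ell/(2\ell(m+1))^c\ge1$, some distribution on total programs of size at most $\ell$ makes the machine fail to $\beta$-learn the target with probability 1.

*Proof:* Feeding the same graph to all the input channels turns the machine into an IIM. Regard it as an SIIM that ignores its preamble. Theorem 7(a), with $n=m+1$ and $d=0$, gives a total program of size at most $\ell$ whose function it does not $\beta$-learn. Concentrate the distribution on that program. ⊠

## VII. Reaching the Halving Bound

With polynomially many practice problems, the polynomial in Theorem 5 can be replaced by $\ell$. The method is different. The machine discards programs that are slower than all the practice programs, but it does so only a few times. The discarded set then has a short description and is unlikely to contain the target program.

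**THEOREM 10.** There is an absolute constant $C$ and an algorithm that computes a predictor from $\ell$, a rational $\varepsilon\in(0,1)$ and a preamble, with the following property. Let $\mu$ be any distribution on total programs of size at most $\ell$. In a trial with $m\ge C\ell^3/\varepsilon^2$ practice problems, the predictor $\ell$-predicts the target with probability at least $1-\varepsilon$.

*Proof:* Put $K=2^\ell$, $\gamma=1/(2\ell+2)$ and $\alpha=\varepsilon/4$. Write $f_i=\varphi_{e_i}$ and $f=\varphi_e$. All steps refer to the standard run. Let $t(x)=\max_iT(e_i,x)$.

A position $x$ is a *fork* if two programs of $P_\ell$ print the same first $x$ values and different values at $x$. It is *discovered* at the first step by which this has happened. The outputs form a tree with at most $K$ maximal branches, so there are fewer than $K$ forks. The forks and their discovery steps do not depend on the preamble.

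Suppose that, at a given step, $A$ members of a set $W\subseteq P_\ell$ are past $\sigma$ and $L$ members are behind $\sigma$. Call $W$ *ready at $\sigma$* if $A>0$ and $L\le\gamma(A+L)$. Readiness persists at later steps, and it implies readiness at every prefix of $\sigma$.

*Discarding programs.* We maintain a state $(W,z)$, initially $(P_\ell,-1)$. A position $x$ is *slow* for this state if $x>z$ and, for more than $\alpha m$ indices $i$, the set $W$ is not ready at $f_i|x$ at step $t(x)$. This can be decided from the preamble.

After each step, and for as long as some discovered fork is slow for the current state, take the least such fork $x$ and *update* the state to
$$\big(\{u\in W:T(u,x)\le t(x)\},\;x\big).$$
Every $e_i$ stays in $W$. Updates occur only at discovery steps.

To count the updates, let $\Phi_i$ be the number of members of $W$ whose eventual output extends $f_i|(z+1)$. Then $1\le\Phi_i\le K$, and $\Phi_i$ never increases. Consider an update at $x$. Let $A$ and $L$ be the counts for the old set $W$ at $f_i|x$ at step $t(x)$. Every member of the old set has printed at least $z+1$ values by that step, so $A+L\le\Phi_i$. The new value of $\Phi_i$ is at most $A$, and $A\ge1$ because of $e_i$. Hence, if $W$ was not ready at $f_i|x$, then $\Phi_i$ is multiplied by less than $1-\gamma$.

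Each update thus multiplies $\prod_i\Phi_i$ by less than $(1-\gamma)^{\alpha m}$. The number of updates is at most $(\ln K)/(\alpha\gamma)$, and hence at most
$$\rho=\lfloor8\ell(\ell+1)/\varepsilon\rfloor.$$
Let $(W^*,z^*)$ be the final state.

*The predictor.* On input $f|x$, first recompute the predictions on all shorter prefixes. Starting from the step used for the previous prediction, or from step 1 if $x=0$, find the first step $s$ at which one of the following rules applies. Use the state reached after step $s$, and prefer the first rule.

1. If $W$ is ready at $f|x$, predict the most common next value among its members past $f|x$.
2. If $x$ is slow, $s\ge t(x)$, and some program is past $f|x$, copy that program's next value.

*Exceptional programs.* Define three sets, each depending only on the preamble.

- $Z_1=P_\ell\setminus W^*$.
- $Z_2$ consists of the programs whose output, at the step just before some update step, is shorter than the output of every $e_i$.
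- Let $Y_x$ be the set of total $u\in P_\ell$ such that $W^*$ is never ready at $\varphi_u|x$. Then $Y_0\subseteq Y_1\subseteq\cdots$. The set $Z_3$ is the union of those $Y_x$ that contain $e_i$ for at most $\alpha m$ indices $i$.

Put $Z=Z_1\cup Z_2\cup Z_3$, and suppose that $e\notin Z$. We show that the predictor $\ell$-predicts $f$.

First, it covers $f$. Otherwise let $x$ be the first position at which it waits forever. Rule 1 never applies in the final state, so $e\in Y_x$. Rule 2 never applies, although $e$ gets past $f|x$, so $x$ is not slow for the final state. If $x\le z^*$, every member of $W^*$ eventually prints position $x$. Since $e\in W^*$, the set would then become ready at $f|x$. So $x>z^*$. As $x$ is not slow, $W^*$ is ready at $f_i|x$ at step $t(x)$ for all but at most $\alpha m$ indices $i$. It follows that $Y_x\subseteq Z_3$, a contradiction.

Second, rule 2 never errs. Suppose that it errs at position $x$, using step $s$. Since $x$ is slow for the state after step $s$, it is not a fork discovered by then. The error shows that $x$ is a fork, discovered after step $s$ and no later than step $T(e,x)$. If the state has not changed before that discovery, it changes then. So there is an update at some step $s'$ with $s<s'\le T(e,x)$. At step $s'-1\ge t(x)$, every $e_i$ has printed position $x$ and $e$ has not. Thus $e\in Z_2$, a contradiction.

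Third, rule 1 errs at most $\ell$ times. Consider the members of the current $W$ that are past or behind the current input. This set only shrinks, and it always contains $e$. An error under rule 1 reduces its size from $A+L$ to at most
$$L+\frac A2\le\frac{1+\gamma}2(A+L).$$
After $\ell+1$ errors its size would be at most $(1+\gamma)^{\ell+1}/2<1$, which is impossible.

*The probability of an exception.* The set $Z_1$ is a union of at most $\rho$ sets of the form $\{u:T(u,x)>t\}$, with $x$ a fork. For each fork these sets form a chain. So there are at most $K^2$ of them in all, including the empty set. Similarly, $Z_2$ is a union of at most $\rho$ sets, each determined by a discovery step and a threshold on output length. There are again at most $K^2$ such sets. Finally, $Z_1$ determines the chain $(Y_x)$, which leaves at most $K+1\le K^2$ possibilities for $Z_3$.

Hence $Z$ belongs to a family of at most $K^{4\rho+2}$ sets, and this family does not depend on the preamble. No $e_i$ lies in $Z_1\cup Z_2$, so $Z$ contains at most $\varepsilon m/4$ of the practice draws. By the Chernoff bound, a fixed set of measure greater than $\varepsilon/2$ contains so few draws with probability at most $\exp(-\varepsilon m/16)$. Therefore $\mu(Z)>\varepsilon/2$ has probability at most $\varepsilon/2$, provided that
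$$m\ge\frac{16}\varepsilon\Big((4\rho+2)\ell+\ln\frac2\varepsilon\Big).$$
The right side is $O(\ell^3/\varepsilon^2)$. Since $e$ is independent of the preamble, $e\in Z$ with probability at most $\varepsilon$. ⊠

In an optimal programming system, no amount of practice makes the number of prediction errors sublinear in $\ell$. The target may begin with $\ell-O(1)$ fair coin tosses that are independent of the preamble.

## VIII. Open Problems

Logarithmic practice yields polynomially many errors, and cubic practice yields $\ell$ errors. We do not know how much practice is needed for $O(\ell)$ errors. Nor have we optimized the polynomial factors that separate Theorems 4 and 7.

Our preambles consist of total programs. In view of the questions about anomalies in [1], it is natural to allow the sampled programs to be wrong or undefined on a few arguments. The undefined case appears to need a new idea, because both of our algorithms wait for the practice programs to halt.

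## IX. Conclusions

A machine can learn how to learn without a curriculum designed for the purpose. Solved problems from the same source as the target reduce the worst-case number of mind changes from exponential to polynomial in the program size, and logarithmically many such problems are necessary and sufficient. Polynomially many give the bound that the halving method would achieve if it knew which programs are total.

These results concern errors and mind changes, and we make no claim about running time. For these two measures, the benefit of experience sought in [1] holds for every distribution on total programs of bounded size.
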